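# Exact Convergence Exponents for $l^q$-Coefficient Regularized Regression With Non-i.i.d. Sampling

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We determine the exact worst-case learning exponent of kernel least squares with an $l^q$ coefficient penalty, $1\le q\le2$, for polynomially $\beta$-mixing samples with drifting marginals. The result covers every mixing order $\gamma>0$, capacity exponent $0<p<2$ and regularity order $0<r\le1$. The upper bound improves a theorem of Guo, Ye and Cai, whose exponent never exceeds $2/5$. The lower bound matches it up to logarithms and holds for all regularization parameters simultaneously. It follows that dependence separates the penalties. When $4r+p\ge2$, the algorithm keeps the optimal i.i.d. exponent $4r/(4r+p)$ if and only if $\gamma\ge 4q/(p(3q-2))$. Below this threshold every larger $q\le2$ has a strictly better exponent.

**INDEX TERMS** Coefficient regularization, $\beta$-mixing, drift error, learning rate, local entropy, lower bound.

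## I. INTRODUCTION

Regression learning seeks to recover the conditional mean of an output from finitely many observations. We study how much accuracy a coefficient penalty loses when the observations are dependent and their distribution changes with time.

Let $(X,d)$ be a compact metric space and $\rho$ a probability measure on $Z=X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. Let $K$ be a Mercer kernel, scaled so that $K(x,x)\le1$. Write $K_x=K(x,\cdot)$, and let $B_1$ be the unit ball of the reproducing kernel Hilbert space $\mathcal H_K$. Given $z_i=(x_i,y_i)$, $1\le i\le m$, and $1\le q\le2$, the algorithm returns $f_{z,\eta}=\sum_i\alpha_iK_{x_i}$, where $\alpha$ minimizes

$$\frac1m\sum_{j=1}^m\Big(\sum_{i=1}^m\alpha_iK(x_i,x_j)-y_j\Big)^2+\eta\sum_{i=1}^m|\alpha_i|^q.\tag{1}$$

Its error is $\|\pi_Mf_{z,\eta}-f_\rho\|_{\rho_X}^2$, where $\pi_M$ is truncation to $[-M,M]$. Every $z_i$ has conditional distribution $\rho(\cdot|x)$, but the law $\rho_X^{(i)}$ of $x_i$ may vary with $i$.

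**Definition 1:** Let $\beta(k)$ be the supremum over $j$ of the total variation distance between the joint law of $(z_i)_{i\le j}$ and $(z_i)_{i\ge j+k}$ and the product of their laws. The sequence is *$\beta$-mixing of order $\gamma>0$* if

$$\beta(k)\le\beta_0k^{-\gamma},\qquad k\ge1.\tag{2}$$

**Definition 2:** Let $C^s(X)$, $0<s\le1$, be the Hölder space, normed by the sup norm plus the Hölder constant. The drift is *admissible* if

$$\|\rho_X^{(i)}-\rho_X\|_{(C^s(X))^*}\le C_0i^{-3/2},\qquad i\ge1.\tag{3}$$

This model of drift comes from [2], [3]. Condition (3) is weaker than the exponential convergence assumed by Guo, Ye and Cai [1]. For $0<\zeta<\gamma/(\gamma+1)$, their Theorem 7 states the rate $m^{-\theta_0}$ with

$$\theta_0=2r\min\Big\{\frac{2q}{2qr+3q+4r},\ \frac{2(\zeta-p)}{4r-p},\ \zeta\Big\}.\tag{4}$$

Here $p$ and $r$ are the capacity and regularity exponents defined below, and $r$ is capped at $1/2$. The same sampling model was revisited in [4], again with independent blocks of a single length. For independent samples, see [5] for $1\le q\le2$, [6] for optimal rates with a quadratic penalty, and [7] for $q\le1$.

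For other methods, dependence need not reduce the effective sample size. Sun and Lin [8] give sufficient mixing conditions for almost optimal rates of kernel ridge regression. Deb and Mukherjee [9] and Ziemann et al. [10] obtain i.i.d.-type rates over fixed function classes. These results do not treat the sample dependent hypothesis space and penalty in (1). We know of no earlier result that identifies the exponent of (1) under (2).

We find this exponent and show that it depends on $q$. The main new tool is a sup-norm entropy bound for localized $l^q$ kernel expansions, uniform over the sample points (Proposition 16). We combine it with chaining in which the block length changes with the scale, an idea from [11] also used in [9]. As in [10], we retain the true variance of each block. Lower bounds valid for every tuning parameter were proved for the linear Lasso in [12], [13], and ours is in the same spirit.

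Section II states the results and decomposes the error. Sections III–V estimate its parts, and Section VI combines them. Section VII proves the lower bounds, and Section VIII concludes.

## II. MAIN RESULTS AND ERROR DECOMPOSITION

We assume

$$\|K_x-K_{x'}\|_K\le C_0d(x,x')^s,\qquad\|f_\rho\|_{C^s}\le C_0.\tag{5}$$

The first inequality is the kernel condition of [1]. The second follows from the Lipschitz condition on $\rho(\cdot|x)$ imposed there. With $L_Kf=\int f(x)K_x\,d\rho_X(x)$, the regularity condition is

$$f_\rho=L_K^r\varphi\ \text{ in }L^2_{\rho_X},\qquad\|\varphi\|_{\rho_X}\le C_0,\qquad0<r\le1.\tag{6}$$

Regularity of order $r>1$ implies (6) with $r=1$.

Let $\mathcal N_2$ be the empirical $l^2$ covering number, maximized over finite lists of points, and let $\mathcal N_\infty$ be the sup-norm covering number. The capacity condition used in [1] is

$$\log\mathcal N_2(B_1,a)\le C_0a^{-p},\qquad a>0,\tag{7}$$

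with $0<p<2$. We work with

$$\log\mathcal N_\infty(B_1,a)\le C_0a^{-p}\log(2/a),\qquad0<a\le1,\tag{8}$$

also with $0<p<2$. The two conditions are related as follows; the proof is in Section V.

**Proposition 3:** Assume (5) and (7). If $X$ has finite box dimension, for instance if $X\subset\mathbb R^n$, then (8) holds with the same $p$ and a new constant. For arbitrary $X$ and $p<1$, it holds with $2p/(2-p)$ in place of $p$.

Put $\bar\gamma=\gamma/(\gamma+1)$ and

$$\omega=\frac32-\frac1q,\qquad\gamma_q=\frac2{p\omega}=\frac{4q}{p(3q-2)},\qquad\mu=\min\Big\{1,\frac1{2r\omega}\Big\}.\tag{9}$$

Define $\theta_q$ by

$$T_q=1+\frac p{4r}+\mu\Big(\frac1\gamma-\frac1{\gamma_q}\Big)_+,\qquad\frac1{\theta_q}=\max\Big\{T_q,\ \frac{1+\mu}{2\bar\gamma},\ \frac1{2r}\Big\}.\tag{10}$$

Throughout, $C,c>0$ depend only on $q,p,r,s,\gamma,M,\beta_0,C_0$ and may change from line to line.

**Theorem 4:** Assume (2), (3), (5), (6) and (8). Let $0<\delta<1$ and take

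$$\lambda=m^{-\vartheta/(2r)},\qquad\eta=m^{q-1}\lambda^{q+(2-q)r}.\tag{11}$$

(a) If $\vartheta=\theta_q$, then with confidence $1-\delta$,

$$\|\pi_Mf_{z,\eta}-f_\rho\|^2_{\rho_X}\le C\big(\delta^{-1}\log(4m)\big)^C\,m^{-\theta_q}.$$

(b) Let $0<\zeta<\bar\gamma$ and, as in [1], let $m\ge(4\beta_0/\delta)^{1/(\gamma-(\gamma+1)\zeta)}$. If $\vartheta=\min\{\theta_q,2r\zeta,2\zeta/(1+\mu)\}$, then with confidence $1-\delta$ the error is at most $C\log^C(4m/\delta)\,m^{-\vartheta}$.

**Theorem 5:** Fix $q,p,r,s,\gamma$. There are $M,\beta_0,C_0,c>0$ such that the following hold for all large $m$.

(a) Some problem satisfying (2), (3) and (5)–(8) has

$$\Pr\Big\{\inf_{\eta>0}\|\pi_Mf_{z,\eta}-f_\rho\|^2_{\rho_X}\ge cm^{-\theta_q}\Big\}\ge c.$$

(b) For every estimator $\hat f$, some such problem has $\Pr\{\|\hat f-f_\rho\|^2_{\rho_X}\ge cm^{-1/T_2}\}\ge c$.

These problems have finite $X$ and also satisfy the exponential drift and Lipschitz conditions of [1].

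Since $\mu\omega\le1/(2r)$, we have

$$T_q\ge1+\frac\mu\gamma=\frac{1+\mu}{2\bar\gamma}+\frac{(1-\mu)(1-1/\gamma)}2.\tag{12}$$

Thus the second entry of the maximum in (10) matters only if $\gamma<1$ and $\mu<1$. The third matters only if $4r+p<2$. As $q$ increases, $\gamma_q$ decreases strictly, and so does $\mu$ once it is below $1$. These facts and the two theorems give the threshold.

**Corollary 6:** Let $4r+p\ge2$.

1. The worst-case exponent of (1) equals $4r/(4r+p)$ if and only if $\gamma\ge\gamma_q$. It is then minimax optimal.
2. If $\gamma<\gamma_q$ and $q<\tilde q\le2$, then $\theta_q<\theta_{\tilde q}$, so no choice of $\eta$ makes the $l^q$ scheme minimax optimal.
3. If $\gamma\ge1$ or $r\le1/2$, then $\theta_2$ is the minimax exponent.

In particular, the threshold is $2/p$ for $q=2$ and $4/p$ for $q=1$. For $r=p=1/2$ and $\gamma=4$, we obtain $\theta_2=4/5$ and $\theta_1=8/11$, while (4) gives at most $2/5$ and $1/3$.

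**Remark 7:** In the range $p<\min\{\zeta,4r\}$, Theorem 4(a) strictly improves (4) under the hypotheses of [1] alone, on every compact $X$.

To see this, we may take $r\le1/2$. Put $x=1/(2r)$ and $b=p/(2-p)<1$. Then $1/\theta_0$ is at least each of

$$S_1=1+\frac{3x}2,\qquad S_2=\frac{1-px/2}{\zeta-p},\qquad S_3=\frac x\zeta.$$

Apply (10) with capacity exponent $2b$, as Proposition 3 allows. The last two entries of the maximum are below $S_3$, and $T_q<S:=bx+1/\zeta$.

- If $\zeta\ge2/3$, then $S\le S_1$.
- If $\zeta<2/3$ and $x\ge3/2$, then $b\zeta<1/3$ and $S\le S_3$.
- Otherwise $x\big(\frac12+\frac{\zeta-p}{2-p}\big)\le\frac54<\frac1\zeta$, which rearranges to $S\le S_2$.

Formula (4) is also positive when $\zeta-p$ and $4r-p$ are both negative, but there it cannot always hold with uniform constants. For $(q,p,r,\gamma,\zeta)=(1,1.9,0.47,0.5,0.33)$ it exceeds $0.31$, whereas Theorem 5(a) applies with $\theta_1<0.29$.

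We prove both parts of Theorem 4 together. In part (a), set $\zeta=\bar\gamma$ and $L=\delta^{-1}\log(4m)$. In part (b), set $L=\log(4m/\delta)$. We write $U\lesssim V$ for $U\le CL^CV$. In both cases

$$(m^{-\gamma}/\delta)^{1/(\gamma+1)}\lesssim m^{-\zeta}.\tag{13}$$

Let $1/q'=1-1/q$, so that $\omega=1/2+1/q'$. Set

$$\sigma=p/2,\qquad\varepsilon=\lambda^r=m^{-\vartheta/2},\qquad w=\varepsilon^{2\mu}=\max\{\varepsilon^2,\lambda^{1/\omega}\}.$$

The choice of $\vartheta$ gives

$$\lambda\ge1/m,\qquad\varepsilon^2\ge1/m,\qquad m^{-\zeta}\le\varepsilon\sqrt w\le w.\tag{14}$$

Also $\lambda\ge m^{-\zeta}$ in part (b). The same holds whenever $r\ge1/2$, since then $w\le\lambda$.

**Lemma 8:** For $w\le u\le\varepsilon^{-2}$, put $H(u)=(\max\{u^\omega,u\}/\lambda)^\sigma\ge1$. Let $V(u)=u^{-1/\gamma}$ for $u\le1$ and $V(u)=1/u$ for $u\ge1$. Then

$$V(u)H(u)\le m\varepsilon^2,\qquad H(u)\le m(\varepsilon\sqrt u)^{1+1/\gamma}.\tag{15}$$

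*Proof:* On $[w,1]$ the function $VH/\varepsilon^2$ is a multiple of a power of $u$, with maximum $\varepsilon^{-2T_q}\le m$. It decreases for $u\ge1$. This gives the first inequality.

Consider the second inequality on $[w,1]$. If $\gamma\ge1$, it follows from the first, because $u\ge\varepsilon^2$ implies $\varepsilon^2u^{1/\gamma}\le(\varepsilon\sqrt u)^{1+1/\gamma}$. If $\gamma<1$, then $\omega\sigma<(1+1/\gamma)/2$, so it suffices to check $u=w$. For $w=\varepsilon^2$ the two inequalities coincide there. Otherwise $H(w)=1$, and (14) applies.

On $[1,\varepsilon^{-2}]$ it suffices to check the endpoints. The case $u=1$ is done, and at $u=\varepsilon^{-2}$ the two inequalities coincide. ∎

If $r<1/2$, let $f_*=f_\rho$. If $r\ge1/2$, the spectral expansion of (6) gives a function $f_*=L_K^{r-1/2}\varphi_0\in\mathcal H_K$, with $\|\varphi_0\|_K\le C_0$, that equals $f_\rho$ $\rho_X$-almost everywhere. In both cases $\|f_*\|_{C^s}\le C$. Let $B=2\max\{M,\|f_*\|_\infty\}$ and $\pi=\pi_B$.

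Write $P_z\phi=\frac1m\sum_i\phi(z_i)$, $\bar P=\mathbb EP_z$ and $\bar\rho=\frac1m\sum_i\rho_X^{(i)}$. For a design $\mathbf x\in X^m$ and $g\in\mathbb R^m$, put

$$\|h\|_{\mathbf x}^2=\frac1m\sum_ih(x_i)^2,\qquad f_g=\frac1m\sum_ig_iK_{x_i},\qquad\|g\|_q^q=\frac1m\sum_i|g_i|^q.$$

The penalty in (1) becomes $\tau\|g\|_q^q$ with $\tau=\eta m^{1-q}=\lambda^q\varepsilon^{2-q}$. Let $\hat g$ be a minimizer, so that $f_{z,\eta}=f_{\hat g}$. Define

$$\phi_f=(\pi f-y)^2-(f_*-y)^2,\qquad\psi_f=(\pi f-f_*)^2,\qquad\Gamma(g)=\bar P\psi_{f_g}+\tau\|g\|_q^q.$$

The approximation and hypothesis error, the sample error, and the two drift errors are

$$\mathcal D(g)=\|f_g-f_*\|_{\mathbf x}^2+\tau\|g\|_q^q,\qquad\mathcal S(g)=|(P_z-\bar P)\phi_{f_g}|+|(P_z-\bar P)\psi_{f_g}|,$$

$$\mathcal P_1=3B\int|f_*-f_\rho|\,d\bar\rho,\qquad\mathcal P_2=\int\psi_{f_{\hat g}}\,d\rho_X-2\int\psi_{f_{\hat g}}\,d\bar\rho.$$

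**Lemma 9:** For every $g\in\mathbb R^m$,

$$\Gamma(g)\le\mathcal D(g)+\mathcal S(g),\tag{16}$$

$$\Gamma(\hat g)\le10\mathcal D(g)+\mathcal S(g)+\mathcal S(\hat g)+2\mathcal P_1,\tag{17}$$

$$\|\pi_Mf_{z,\eta}-f_\rho\|_{\rho_X}^2\le2\Gamma(\hat g)+\mathcal P_2.\tag{18}$$

*Proof:* Inequalities (16) and (18) follow from $|\pi f-f_*|\le|f-f_*|$ and $|\pi_Mf-f_\rho|\le|\pi f-f_\rho|$.

Expanding the squares gives $|\bar P\phi_f-\bar P\psi_f|\le\mathcal P_1$ for all $f$. Where $|f|>B$, we have $|f-y|\le3|f-f_*|$. Hence $(f-y)^2\le(\pi f-y)^2+9(f-f_*)^2$ everywhere, and minimality of $\hat g$ gives

$$P_z\phi_{f_{\hat g}}+\tau\|\hat g\|_q^q\le P_z\phi_{f_g}+9\mathcal D(g).$$

The left side is at least $\Gamma(\hat g)-\mathcal S(\hat g)-\mathcal P_1$. Also $P_z\phi_{f_g}\le\mathcal D(g)+\mathcal S(g)+\mathcal P_1$. This proves (17). ∎

## III. ESTIMATES FOR THE APPROXIMATION AND HYPOTHESIS ERROR

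By (3) and (5), for $h\in\mathcal H_K$,

$$\|\bar\rho-\rho_X\|_{(C^s)^*}\le C/m,\qquad\|h\|_{C^s}\le C\|h\|_K.\tag{19}$$

We also use $\|f^2\|_{C^s}\le2\|f\|_\infty\|f\|_{C^s}$. Let $F=(L_K+\lambda)^{-1}L_Kf_\rho$ if $r<1/2$, and $F=f_*$ otherwise.

**Lemma 10:** If $r<1/2$, then $\|F\|_K\le C\varepsilon/\sqrt\lambda$ and $\|F-f_*\|_{\bar\rho}\le C\varepsilon$. If $r\ge1/2$, then

$$|\langle f_*,h\rangle_K|\le C\frac\varepsilon\lambda\big(\|h\|_{\bar\rho}+\sqrt\lambda\,\|h\|_K\big),\qquad h\in\mathcal H_K.\tag{20}$$

*Proof:* For $r<1/2$, spectral calculus gives $\|F-f_\rho\|_{\rho_X}^2+\lambda\|F\|_K^2\le C\lambda^{2r}$; see [1, Proposition 11]. As $\varepsilon^2/\lambda\ge1$, we have $\|(F-f_*)^2\|_{C^s}\le C\varepsilon^2/\lambda$. Replacing $\rho_X$ by $\bar\rho$ therefore costs at most $C\varepsilon^2/(m\lambda)\le C\varepsilon^2$.

For $1/2\le r\le1$, we have $\|L_K^{r-1/2}(L_K+\lambda)^{-1/2}\|\le\lambda^{r-1}$ on $\mathcal H_K$. Thus

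$$|\langle f_*,h\rangle_K|\le C\lambda^{r-1}\big(\|h\|_{\rho_X}^2+\lambda\|h\|_K^2\big)^{1/2}.$$

Finally, $\|h\|_{\rho_X}^2\le\|h\|_{\bar\rho}^2+C\lambda\|h\|_K^2$ by (14) and (19). ∎

**Proposition 11:** Suppose that the design satisfies

$$\begin{cases}\|F-f_*\|_{\mathbf x}\lesssim\varepsilon,&\text{if }r<1/2,\\ \|h\|_{\bar\rho}^2\lesssim\|h\|_{\mathbf x}^2+\lambda\|h\|_K^2\ \text{ for all }h\in\mathcal H_K,&\text{if }r\ge1/2.\end{cases}\tag{21}$$

Then some $g^0$ has $\mathcal D(g^0)\lesssim\varepsilon^2$.

*Proof:* Let $L_{\mathbf x}h=\frac1m\sum_ih(x_i)K_{x_i}$. Take $h=(L_{\mathbf x}+\lambda)^{-1}F$ and $g_i^0=h(x_i)$, so that $f_{g^0}=F-\lambda h$. In either case, Lemma 10 and (21) give

$$N^2:=\|h\|_{\mathbf x}^2+\lambda\|h\|_K^2=\langle F,h\rangle_K\lesssim(\varepsilon/\lambda)N.$$

Hence $\|g^0\|_q\le\|h\|_{\mathbf x}\lesssim\varepsilon/\lambda$ and $\|f_{g^0}-F\|_{\mathbf x}\lesssim\varepsilon$. Since $\tau(\varepsilon/\lambda)^q=\varepsilon^2$, the claim follows. ∎

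## IV. ESTIMATES FOR THE DRIFT ERROR

**Proposition 12:** We have $\mathcal P_1\le C\varepsilon^2$. If $\Gamma(\hat g)\lesssim\varepsilon^2$, then $\mathcal P_2\lesssim\varepsilon^2$.

*Proof:* The function $|f_*-f_\rho|$ has bounded Hölder norm and zero $\rho_X$-integral. So (19) gives $\mathcal P_1\le C/m\le C\varepsilon^2$.

Next, $\|f_{\hat g}\|_K\le\|\hat g\|_q\lesssim\varepsilon/\lambda$, and $\varepsilon/\lambda\ge1$. Hence $\|\psi_{f_{\hat g}}\|_{C^s}\lesssim\varepsilon/\lambda$. Apply (3) to this nonnegative function and average over $m/2<i\le m$. By (14), $\mathcal P_2\lesssim m^{-3/2}\varepsilon/\lambda\le\varepsilon^2$. ∎

## V. ESTIMATES FOR THE SAMPLE ERROR

We first relate the two capacity conditions. The proof uses standard tools; see [14] for related comparisons of entropy and widths.

*Proof of Proposition 3:* The eigenvalues $\ell_1\ge\dots\ge\ell_n$ of $n^{-1}[K(x_i,x_j)]_{i,j\le n}$ are the squared semi-axes of $B_1$ in the empirical norm. Covering a $j$-dimensional ball at half its radius requires at least $2^j$ balls. So (7) gives $\ell_j\le Cj^{-2/p}$ for every choice of points.

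Choose $x_j$ successively to maximize the distance $d_j$ from $K_{x_j}$ to the span of its predecessors. The $d_j$ are nonincreasing, and

$$d_n^{2n}\le\prod_{j\le n}d_j^2=\det[K(x_i,x_j)]\le(Cn)^n(n!)^{-2/p}.$$

Thus every $K_x$ lies within $d_n\le Cn^{1/2-1/p}$ of $W=\operatorname{span}\{K_{x_j}:j\le n\}$. The components in $W$ of elements of $B_1$ have an $a$-net of size $(3/a)^n$. The components in $W^\perp$ have sup norm at most $d_n$. Taking $n=\lceil a^{-2p/(2-p)}\rceil$ and rescaling $a$ proves the second claim.

For the first claim, take $n=\lceil a^{-p}\rceil$ and an $a^{1/s}$-net of $X$ with $N\le Ca^{-C}$ points. We use the dual Sudakov inequality [15, Section 3.3]: if $v_1,\dots,v_N$ have norm at most $d_n$, a Hilbert unit ball splits into at most $\exp(Cd_n^2a^{-2}\log(2N))$ sets of diameter at most $a$ in the seminorm $\max_i|\langle\cdot,v_i\rangle|$. Apply it in $W^\perp$ to the projections of the $K_x$ with $x$ in the net. Here $d_n^2a^{-2}\le Ca^{-p}$, and by (5) the resulting sets have sup-norm diameter at most $Ca$. ∎

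Berbee's coupling lemma [16] states the following. Suppose that each of finitely many random elements of Polish spaces has $\beta$-coefficient at most $b$ with its predecessors. On an enlarged probability space they have mutually independent copies, the first unchanged and each other one differing from its original with probability at most $b$.

There will be at most $C_1L^2$ exceptional events below, for a constant $C_1$. We allow each of them probability $\delta'=\delta/(C_1L^2)$.

**Lemma 13:** Let $k,H\ge1$. Let $\Phi$ be a deterministic family of functions bounded in absolute value by $A$, with $\log|\Phi|\lesssim H$. With confidence $1-\delta'$, every $\phi\in\Phi$ satisfies

$$|(P_z-\bar P)\phi|\lesssim\Big(\frac Hm\sum_{j=1}^{\lceil k\rceil}\min\{\bar P\phi^2,A^2j^{-\gamma}\}\Big)^{1/2}+A\Big(\frac{kH}m+k^{-\gamma}+m^{-\zeta}\Big).\tag{22}$$

*Proof:* We may assume that $k$ is an integer. Let $k'=\lceil(8\beta_0m/\delta')^{1/(\gamma+1)}\rceil$. Then $m\beta(k')/k'\le\delta'/8$, and $k'/m\lesssim m^{-\zeta}$ by (13).

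Cut the indices into long blocks of length $k'$, and cut each long block into short blocks of length $k$. Final blocks may be shorter. The parities of the long and short blocks divide the indices into four classes. It suffices to treat one class with failure probability $\delta'/4$.

First replace the long blocks of the relevant parity by independent copies. This changes nothing except with probability $\delta'/8$. Inside each copy, replace the short blocks of the relevant parity by independent copies, using independent randomization for different long blocks. All short blocks of the class are now independent and have their original laws.

The numbers of entries changed in the second step are independent across long blocks. Each is at most $k'$, and their total mean is at most $m\beta(k)$. By Bernstein's inequality, their sum is $\lesssim mk^{-\gamma}+k'$ except with probability $\delta'/16$. This gives the last two terms of (22), for all $\phi$ at once.

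The centered sums of $\phi$ over short blocks are bounded by $2Ak$. Their total variance is at most

$$m\bar P\phi^2+2m\sum_{1\le j<k}\min\{\bar P\phi^2,4A^2\beta(j)\},$$

where the covariances at lag $j$ are bounded either by Cauchy–Schwarz or by total variation. Bernstein's inequality and a union bound over $\Phi$ give the remaining terms, except with probability $\delta'/16$. ∎

Put $\Psi(a)=m^{-\zeta}+(a^{-p}/m)^{\bar\gamma}$.

**Lemma 14:** Outside $O(L)$ exceptional events, the following holds. Whenever $\|h\|_\infty\le A$, $\|h\|_K\le D$ and $0<A\le D$,

$$\|h\|_{\mathbf x}^2\lesssim\|h\|_{\bar\rho}^2+A^2\Psi(A/D),\qquad\|h\|_{\bar\rho}^2\lesssim\|h\|_{\mathbf x}^2+A^2\Psi(A/D).\tag{23}$$

*Proof:* By homogeneity, let $D=1$. For each dyadic $a\in[m^{-1/p},1]$, take a sup-norm $a/4$-net of $B_1$. Apply Lemma 13 to the indicators $\phi$ of the sets $\{|h'|>3a/4\}$, with $h'$ in the net, $H=a^{-p}$ and $k=(ma^p)^{1/(\gamma+1)}$. This gives

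$$|(P_z-\bar P)\phi|\le\tfrac12\bar P\phi+CL^C\Psi(a).$$

Consequently every $h\in B_1$ satisfies

$$P_z\{|h|>a\}\le2\bar P\{|h|>a/2\}+CL^C\Psi(a),$$

and the same holds with $P_z$ and $\bar P$ exchanged. Both bounds are trivial for $a<m^{-1/p}$.

Multiply by $a^2$ and sum over dyadic $a<A$. Then (23) follows from

$$h^2\le4\sum_{a<A}a^2\mathbf 1_{\{|h|>a\}},\qquad\sum_aa^2\mathbf 1_{\{|h|>a/2\}}\le Ch^2,\qquad\sum_{a<A}a^2\Psi(a)\le CA^2\Psi(A).$$

The last estimate uses $p\bar\gamma<2$. ∎

Call $\mathbf x\in X^m$ *regular* if it satisfies (23) with the constants just obtained. For $1\le t\le C/\varepsilon$, let $\mathcal F_t$ consist of all $f_g$ with $\Gamma(g)\le t^2\varepsilon^2$, taken over **all** regular designs. Adjoin $f_*$ if $r\ge1/2$. The class $\mathcal F_t$ does not depend on the sample.

**Lemma 15:** Let $f_1,f_2\in\mathcal F_t$ and $h=f_1-f_2$. If $\|h\|_\infty\le A$, $\|h\|_K\le D$ and $\varepsilon\le A\le D$, then

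$$\|h\|_K^2\lesssim R:=t^{2/q}\,\frac\varepsilon\lambda\,A\,U^{1/q'},\qquad\text{where }U=\frac{t^2\varepsilon^2}{\min\{A,1\}^2}+\Psi(A/D).\tag{24}$$

*Proof:* Each set $\{|f_j|>B\}$ has $\bar\rho$-measure at most $4t^2\varepsilon^2/B^2$. Off these two sets, $h=\pi f_1-\pi f_2$. Therefore

$$\|h\|_{\bar\rho}^2\le Ct^2\varepsilon^2(1+A^2)\le CA^2U.$$

By (23), $\|h\|_{\mathbf x}^2\lesssim A^2U$ for every regular design.

If $f_j=f_g$ on the design $\mathbf x$, then $\|g\|_q\le t^{2/q}\varepsilon/\lambda$. The reproducing property and Hölder's inequality give

$$|\langle f_j,h\rangle_K|=\Big|\frac1m\sum_ig_ih(x_i)\Big|\le\|g\|_q\,A^{1-2/q'}\|h\|_{\mathbf x}^{2/q'}\lesssim R.$$

If $f_j=f_*$, then (20) gives

$$|\langle f_j,h\rangle_K|\le C(\varepsilon/\lambda)\|h\|_{\bar\rho}+C\varepsilon^2/\lambda+\tfrac14\|h\|_K^2.$$

The first two terms are at most $CR$, because both $\|h\|_{\bar\rho}$ and $\varepsilon$ are at most $\min\{A,CA\sqrt U\}\le CAU^{1/q'}$. Now use $\|h\|_K^2=\langle f_1,h\rangle_K-\langle f_2,h\rangle_K$. ∎

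Let $\kappa=2/q'$ if $q>1$, and $\kappa=1$ if $q=1$. Thus $0<\kappa\le1$.

**Proposition 16:**

(i) For $w\le u\le\varepsilon^{-2}$, the class $\mathcal F_t$ splits into $N$ sets of sup-norm diameter $\lesssim t^{2-\kappa}\varepsilon/\sqrt u$, where $\log N\lesssim t^{\kappa\sigma}H(u)$.

(ii) Every $f\in\mathcal F_t$ satisfies $\|\pi f-f_*\|_\infty\lesssim t^{2-\kappa}\varepsilon/\sqrt w$.

*Proof:* (i) First let $u\le1$. Set

$$a^2=\lambda u^{-\omega}t^{-\kappa}\le1,\qquad D_0=\frac{t^{2-\kappa}\varepsilon}{a\sqrt u}.$$

Then $a^{-p}=t^{\kappa\sigma}H(u)$. By (15), $H(u)/m\le\varepsilon^2u^{1/\gamma}\le u^{1/\bar\gamma}$. Together with (14), this gives $\Psi(a)\le2t^2u$.

Take a subset of $\mathcal F_t$ of $\mathcal H_K$-diameter at most $D$, where $D\ge D_0$. By (8), it splits into at most $\exp(CLa^{-p})$ pieces of sup-norm diameter at most $A=aD$. Since $A\ge t\varepsilon/\sqrt u$ and $\varepsilon^2\le u$, Lemma 15 applies within each piece with $U\le3t^2u$. Differences $h$ within a piece therefore satisfy

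$$\|h\|_K^2\le Q\,t^2\,\frac\varepsilon\lambda\,aD\,u^{1/q'}=QD_0D,\qquad1\le Q\lesssim1.$$

If $D\ge4QD_0$, every piece has $\mathcal H_K$-diameter at most $D/2$.

The diameter of $\mathcal F_t$ is at most $Cm^2$, and $D_0\ge m^{-1/2}$. After $O(L)$ rounds, all pieces have $\mathcal H_K$-diameter at most $4QD_0$. One more round gives sup-norm diameter at most $4QaD_0$, as required.

For $u>1$, start from the pieces constructed for $u=1$. Split them once more, with $a/\sqrt u$ in place of $a$. The logarithm of their number grows by $\lesssim t^{\kappa\sigma}(u/\lambda)^\sigma$.

(ii) The claim is trivial if $w=\varepsilon^2$. Otherwise $2r\omega>1$, so $r>1/2$, $q>1$, $2-\kappa=2/q$ and $\lambda=w^\omega$.

Let $D=\|f-f_*\|_K$. We have $\|\pi f-f_*\|_\infty\le C\min\{D,1\}$, so we may assume $\min\{D,1\}>t\varepsilon/\sqrt w$. Apply Lemma 15 with $A=D$. Then $U\le w+\Psi(1)\le3w$, and

$$D\lesssim t^{2/q}(\varepsilon/\lambda)w^{1/q'}=t^{2-\kappa}\varepsilon/\sqrt w.\qquad∎$$

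**Proposition 17:** With confidence $1-\delta$, condition (21) holds and

$$\mathcal S(g)\le\tfrac12\Gamma(g)+CL^C\varepsilon^2\qquad\text{whenever }\Gamma(g)\le4B^2.\tag{25}$$

*Proof:* By Lemma 14, we may assume that the observed design is regular.

*Condition (21).* For $r\ge1/2$, use (23) with $A=D=\|h\|_K$ and $\Psi(1)\le2\lambda$. For $r<1/2$ in part (a), use Lemma 10 and Markov's inequality, since $1/\delta'\lesssim1$. For $r<1/2$ in part (b), apply Lemma 13 to $\phi=(F-f_*)^2$, with $A=C\varepsilon^2/\lambda$, $H=1$ and $k=m^{1/(\gamma+1)}$. As $\bar P\phi^2\le CA\varepsilon^2$ and $m^{-\zeta}\le\lambda$, the deviation is $\lesssim\varepsilon^2$.

*Chaining.* Fix $t$. Let $u_j=\min\{4^jw,\varepsilon^{-2}\}$ for $0\le j\le J$, where $u_J=\varepsilon^{-2}$ and $J=O(L)$. Choose a representative of each piece in the partition at scale $u_j$. For $f\in\mathcal F_t$, let $f_j$ be the representative of its piece, and put $f_{-1}=f_*$. Since $\phi_{f_*}=0$,

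$$\phi_f=\sum_{j=0}^J(\phi_{f_j}-\phi_{f_{j-1}})+(\phi_f-\phi_{f_J}).$$

We have $|\phi_f-\phi_{f'}|\le C|\pi f-\pi f'|$, so the last term is uniformly $\lesssim t^{2-\kappa}\varepsilon^2$.

Write $u=u_j$, and divide the $j$th increments by $CL^Ct^{2-\kappa}$. By Proposition 16 and the definition of $\mathcal F_t$, they form a deterministic family with

$$\log|\Phi|\lesssim t^{\kappa\sigma}H(u),\qquad\|\phi\|_\infty\le A:=\varepsilon/\sqrt u,\qquad\bar P\phi^2\le\varepsilon^2.$$

Apply Lemma 13 with $k=(\varepsilon\sqrt u)^{-1/\gamma}\ge1$. By (14) and (15),

$$Ak^{-\gamma}=\varepsilon^2,\qquad Am^{-\zeta}\le\varepsilon^2,\qquad AkH(u)/m\le\varepsilon^2.$$

The variance sum is at most

$$\varepsilon^2\sum_{j=1}^{\lceil k\rceil}\min\{1,j^{-\gamma}/u\}\lesssim\varepsilon^2\big(V(u)+k^{1-\gamma}/u\big)=\varepsilon^2\big(V(u)+kA\big)\le\frac{2m\varepsilon^4}{H(u)}.$$

Here $V(u)$ covers the case $\gamma>1$, and $k^{1-\gamma}/u$ covers $\gamma\le1$. The right side of (22) is therefore $\lesssim t^{\kappa\sigma}\varepsilon^2$. Summing over $j$ gives

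$$\sup_{f\in\mathcal F_t}|(P_z-\bar P)\phi_f|\lesssim t^{2-\kappa(1-\sigma)}\varepsilon^2.$$

The same argument applies to $\psi_f$.

*Choice of $t$.* Apply these bounds for all powers of two $1\le t\le C/\varepsilon$. This uses $O(L^2)$ exceptional events. Given $g$, take the least such $t$ with $\Gamma(g)\le t^2\varepsilon^2$. Then $f_g\in\mathcal F_t$ and $t^2\varepsilon^2\le4\Gamma(g)+\varepsilon^2$. Since $\kappa(1-\sigma)>0$, Young's inequality gives $\mathcal S(g)\le t^2\varepsilon^2/8+CL^C\varepsilon^2$, which proves (25). ∎

## VI. ESTIMATES FOR THE TOTAL ERROR

*Proof of Theorem 4:* Work on the event of Proposition 17, and take $g^0$ from Proposition 11. If $\mathcal D(g^0)>M^2$, then $M^2\lesssim\varepsilon^2$ and the claim is trivial.

Otherwise $\tau\|g^0\|_q^q\le M^2$. Comparison with $g=0$ also gives $\tau\|\hat g\|_q^q\le M^2$. Hence (25) applies to both vectors.

By (16), $\Gamma(g^0)\lesssim\varepsilon^2$, and so $\mathcal S(g^0)\lesssim\varepsilon^2$. Then (17) and Proposition 12 give

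$$\Gamma(\hat g)\le\tfrac12\Gamma(\hat g)+CL^C\varepsilon^2.$$

Thus $\Gamma(\hat g)\lesssim\varepsilon^2$. By (18) and Proposition 12, the error is $\lesssim\varepsilon^2=m^{-\vartheta}$. ∎

## VII. LOWER BOUNDS FOR THE TOTAL ERROR

We use the classical device of a process that occasionally repeats one observation many times. The kernel is chosen so that any penalty strong enough to remove the repeated noise also removes the signal.

*Proof of Theorem 5(a):* Define $\lambda,\varepsilon,w,H$ as before, with $\vartheta=\theta_q$. Now $\eta>0$ is arbitrary and $\tau=\eta m^{1-q}$. All examples have $M=1$ and a finite $X$ with the discrete metric, so the Hölder and Lipschitz conditions hold with absolute constants.

By (10), (12) and the proof of Lemma 8, one of three cases occurs:

- **Case A:** $u^{-1/\gamma}H(u)=m\varepsilon^2$ for some $u\in\{w,1\}$.
- **Case B:** $\varepsilon\sqrt u=m^{-\bar\gamma}$ for $u=w=\lambda^{1/\omega}$.
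- **Case C:** $\lambda=1/m$.

*Step 1: Case C.* Let $X=\{0,1\}$ and $K(x,x')=v(x)v(x')$, where $v(0)=m^{-1/2}$ and $v(1)=1$. Take $z_1=(1,0)$, $z_i=(0,\varepsilon)$ for $i\ge2$, and $\rho_X=\delta_0$. All the hypotheses hold with uniform constants.

In terms of $t=f(0)$, the empirical loss is $t^2+(1-1/m)(t-\varepsilon)^2$. The least penalty is a positive multiple of $|t|^q$. So the minimizer lies in $[0,\varepsilon/2]$ for every $\eta$, and the error is at least $\varepsilon^2/4$.

*Step 2: the kernel in Cases A and B.* Let $N=\lceil H(u)\rceil$ and $X=\{0,\dots,N\}$. Take $K$ diagonal, with

$$K(0,0)=c_0\lambda,\qquad K(j,j)=N^{1-2/p}\quad(j\ge1),$$

where $0<c_0\le1$ will be chosen later.

To check the capacity, round the values of $h\in B_1$ toward zero to multiples $an_j$ of $a$. With $t=aN^{1/p}$, we get $\sum_{j\ge1}|n_j|\le\sum_{j\ge1}n_j^2\le N/t^2$. For any $0<v<1$, the number of such integer vectors is at most $v^{-N/t^2}\big(\frac{1+v}{1-v}\big)^N$. For $v=1/(1+t^2)$, the logarithm of this bound is

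$$N\big[t^{-2}\log(1+t^2)+\log(1+2t^{-2})\big]\le CNt^{-p}=Ca^{-p}.$$

The coordinate $0$ adds at most $Ca^{-p}$. Thus (7) and (8) hold.

*Step 3: the process.* Set $(b,b')=(u,0)$ in Case A and $(b,b')=(m^{-\bar\gamma},u)$ in Case B. Let $k=\lfloor b^{-1/\gamma}\rfloor\le m$. Divide $\{1,\dots,m\}$ into $n=\lfloor m/k\rfloor$ intervals with lengths in $[k,2k)$. Each later index forms a block by itself.

The blocks are independent. With probability $b/4$, a block is *frozen*: all its entries equal one pair $(J,\xi)$, where $J$ is uniform on $\{1,\dots,N\}$ and $\xi$ is an independent uniform sign. Otherwise its entries are i.i.d., equal to $(1,0)$ with probability $b'/4$ and to $(0,c_0\varepsilon)$ with the remaining probability.

All $z_i$ have the same law. Moreover,

$$\rho_X(0)\ge1/2,\qquad\rho_X(j)\ge cu/N\ \ (j\ge1),\qquad f_\rho=c_0\varepsilon\mathbf 1_{\{0\}}.$$

Hence $\|L_K^{-r}f_\rho\|_{\rho_X}\le2$.

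A past and a future can share at most one block. Their joint law and the product of their laws have a common part of mass at least $(1-b/4)^2$. So $\beta(j)\le b/2$ for $j<2k$, and $\beta(j)=0$ for $j\ge2k$. This gives (2) with $\beta_0=2^\gamma$.

*Step 4: the noise.* Let $\hat p_j$ be the empirical frequency of $j$, and let $\bar y_j$ be the mean output there. We claim that, with probability at least $c$, there is a set $G\subset\{1,\dots,N\}$ with

$$|G|\ge cN,\qquad\hat p_j\ge cu/N,\qquad|\bar y_j|\ge c\varepsilon/\sqrt u\quad(j\in G).\tag{26}$$

These constants do not depend on $c_0$.

In Case A, the number $\nu_j$ of blocks frozen at $j$ is binomial with mean $\nu=nu/(4N)\asymp u/\varepsilon^2\ge1$. By the Paley–Zygmund and Markov inequalities, $\nu/2\le\nu_j\le C\nu$ with probability at least $c$. On this event $\hat p_j\ge cu/N$.

Given the inputs, $\bar y_j$ is a weighted mean of $\nu_j$ independent signs, so its variance is at least $1/\nu_j$. Its fourth moment is at most three times its squared variance. Paley–Zygmund then gives $|\bar y_j|\ge1/(2\sqrt{\nu_j})$ with conditional probability at least $3/16$. The expected number of suitable $j$ is thus at least $cN$. Since this number is at most $N$, the claim follows.

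In Case B, we have $N=1$, $k\asymp mb$, $n\asymp1/b$ and $b\le u$. With probability at least $c$, exactly one of the $n$ blocks is frozen. Given this, for large $m$, the other blocks visit $1$ between $mu/16$ and $mu$ times with probability at least $1/2$, always with output zero. Then $\hat p_1\asymp u$ and $|\bar y_1|\asymp b/u=\varepsilon/\sqrt u$.

*Step 5: the estimator.* Problem (1) separates over the points of $X$. By convexity, we may take equal coefficients at equal inputs. At a visited point with $\bar y_j\ne0$, we obtain $f_{z,\eta}(j)=t_j\bar y_j$, where $t_j\in[0,1]$ minimizes

$$(1-t)^2+\frac\tau{W_j}|t|^q,\qquad W_j=\big(K(j,j)\hat p_j\big)^q|\bar y_j|^{2-q}.$$

The minimizer is nondecreasing in $W_j$. At unvisited points, $f_{z,\eta}$ vanishes.

We have $W_0\le c_0^2\lambda^q\varepsilon^{2-q}$. For $j\in G$, use $N^{-2/p}\asymp\lambda u^{-\omega}$ and $q(1-\omega)=1-q/2$ to get

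$$W_j\ge c\,(\lambda u^{1-\omega})^q(\varepsilon/\sqrt u)^{2-q}=c\,\lambda^q\varepsilon^{2-q}.$$

Fix $c_0$ so small that $W_j\ge W_0$ for all $j\in G$.

If $f_{z,\eta}(0)\le c_0\varepsilon/2$, the point $0$ contributes at least $c_0^2\varepsilon^2/8$ to the error. Otherwise $t_j\ge t_0>1/2$ on $G$, and by (26) these points contribute at least $c\varepsilon^2$. Truncation changes nothing. The event (26) does not involve $\eta$, so the bound holds for all $\eta$ at once. ∎

*Proof of Theorem 5(b):* Define the parameters with $q=2$ and $\vartheta=1/T_2$. The equality of Case A then holds. Use its kernel and process with two changes: the output at $0$ is zero, and the sign $\xi$ satisfies

$$\mathbb E(\xi\mid J=j)=c_1\iota_j\,\varepsilon/\sqrt u,\qquad\iota\in\{\pm1\}^N,\quad0<c_1\le1/2.$$

The eigenvalues of $L_K$ at the points $j\ge1$ equal $uN^{-2/p}/4\asymp\lambda$, and $\|f_\rho\|_{\rho_X}\le\varepsilon$. So (6) holds uniformly in $\iota$.

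We apply Assouad's argument. Changing one $\iota_j$ changes the law of the sample by Kullback–Leibler divergence at most $C\nu c_1^2\varepsilon^2/u\le Cc_1^2$. For small $c_1$, the total variation distance is at most $1/2$. Under the uniform prior, the sign of $\hat f(j)$ therefore differs from $\iota_j$ with probability at least $1/4$.

Hence, for some $\iota$, at least $N/8$ signs are wrong with probability at least $1/8$. Each wrong sign contributes at least $c_1^2\varepsilon^2/(4N)$ to the error. ∎

## VIII. CONCLUSIONS

Formula (10) is the exact worst-case exponent of $l^q$-coefficient regularization under (2), (3), (5), (6) and (8). Under the capacity condition (7) of [1], the same upper bound holds on every input space of finite box dimension. For $4r+p\ge2$, the penalty determines how much dependence the algorithm tolerates: the critical mixing order falls from $4/p$ at $q=1$ to $2/p$ at $q=2$.

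The logarithmic factors have not been optimized, and the examples in the lower bounds depend on $m$. We do not determine the exact exponent for $r>1$, or for infinite-dimensional $X$ under (7) alone. The case of unbounded outputs, raised in [1], is not treated here.
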